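# Communicating Rollouts Preserve the Parallel Speedup of Continuous Chain of Thought over Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain of thought with continuous tokens (CoT2) lets one model call advance a mixture of $K$ reasoning states. Gozeten et al. (2025) state that, under a linearity assumption, $N$ independent rollouts with $K$ sampled tokens per step match the mean squared error of $NK$ discrete traces up to a factor $2-1/K$, for any number $m$ of steps. We show that the sharp factor is $K(1-(1-1/K)^m)$, which equals theirs at $m=2$ and tends to $K$. A better sampler cannot repair this: the minimax error of rollouts that do not communicate is $\Theta(\min\{m,K\}/(NK))$.

Our main result is a decoder that breaks this barrier with the same budget of $N$ calls per step and $K$ tokens per call. Once $N\ge C\ln^8(2Km)$, it is unbiased, and its variance for every statistic of the answer is within a factor $O(1+\ln K/\ln N)$ of that of $NK$ discrete traces. This factor does not involve the horizon or the vocabulary size, and no mixing condition is needed. If also $N\ge K^\zeta$ for a fixed $\zeta>0$, the error is $O(1/(NK))$, which we prove is optimal among all decoders.

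## 1 Introduction

Self-consistency decoding estimates a model's answer distribution from many sampled reasoning traces (Wang et al., 2022). Continuous tokens suggest a cheaper route, since a model that acts linearly on mixtures of embeddings can advance several states in one call. Gozeten et al. (2025) make this precise with multi-token sampling (CoT2-MTS), which feeds back the average of $K$ sampled embeddings. Their Proposition 3 states that $\Theta(K^{-1}\epsilon^{-2})$ rollouts give $\ell^2$ error $\epsilon$, and that $N$ rollouts have at most $2-1/K$ times the mean squared error of $NK$ discrete traces.

The difficulty lies in long traces. A call returns only the average of $K$ next-token distributions, so it hides which state produced which continuation. Sampling from this average duplicates some states and drops others, and after about $K$ steps few of the original states have descendants. We ask whether any decoder can keep the $K$-fold saving over long horizons. Our contributions are as follows.

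- **Limits of isolated rollouts:** We compute the error of CoT2-MTS exactly. The factor $2-1/K$ fails for all $m\ge3$ and $K\ge2$ (Proposition 1). We then show that all rollouts that do not exchange responses lose a factor of order $\min\{m,K\}$, even with arbitrary weights, memory, shared randomness and final aggregation (Theorem 2).
- **A decoder for long horizons:** We introduce *sketch and route* (CoT2-SR), which uses pooled responses to attribute continuations to states. It replaces $\min\{m,K\}$ by $O(1+\ln K/\ln N)$, provided $N$ is at least polylogarithmic in $Km$ (Theorem 3).
- **Optimality:** Every decoder has worst-case error $\Omega(1/(NK))$. Hence CoT2-SR is optimal up to a constant when, in addition, $N$ is at least a fixed power of $K$ (Corollary 4).

| Decoder with $N$ calls per step and $K$ tokens per call | $NK\times$ worst-case mean squared error |
|---|---|
| CoT2-MTS, as stated by Gozeten et al. | $\le 2-1/K$ (for $K\ge2$, true only if $m\le2$) |
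| CoT2-MTS, exactly | $K(1-(1-1/K)^m)$ |
| Best decoder with isolated rollouts | $\Theta(\min\{m,K\})$ |
| **CoT2-SR**, for $N\ge C\ln^8(2Km)$ | $O(1+\ln K/\ln N)$ |
| Any decoder | $\ge 1/18$ |

Section 2 defines the model, Section 3 describes CoT2-SR, and Section 4 states the guarantees. Section 5 discusses earlier work and Section 6 lists what remains open. All proofs are in the appendix.

## 2 Problem Setup

**Notation.** Write $[n]=\{1,\dots,n\}$, and let $\Delta^{v-1}$ be the set of probability vectors on a vocabulary $[v]$. Measures are row vectors, and $\mathbf 1_j$ is the unit mass at $j$. For $f\in\mathbb R^v$ put $\mu(f)=\sum_j\mu(j)f_j$. For $\mu\ge0$, its total mass is $|\mu|$ and its mass on a set $S$ is $\mu(S)$. The variance of $f$ under a distribution $\alpha$ is $\operatorname{Var}_\alpha(f)$.

We use the assumption of Gozeten et al. (2025). The prompt is fixed, and $e_1,\dots,e_v$ are the token embeddings.

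**Assumption 1.** There are row-stochastic $v\times v$ matrices $M_1,\dots,M_{m-1}$ with the following property. If the token at step $t$ is $\sum_jw(j)e_j$ with $w\in\Delta^{v-1}$, then the model returns $wM_t$, whatever the earlier tokens were.

The prompt determines the first distribution $\alpha_1$. Put $\alpha_{t+1}=\alpha_tM_t$. The goal is to estimate the answer distribution $\alpha_m$.

**Decoders.** A *call* at step $t$ submits some $w\in\Delta^{v-1}$ with at most $K$ nonzero entries and receives $wM_t$. An *$(N,K)$-decoder* is given $\alpha_1$, makes at most $N$ calls at each of the steps $1,\dots,m-1$ in turn, and outputs a vector $\hat\alpha$. Its calls may depend on a random seed and on all earlier responses.

The decoder is *isolated* if its calls are divided among $N$ rollouts, one call per rollout per step, and each call depends only on $\alpha_1$, the shared seed, and earlier responses to the same rollout. Its final output may still use all responses.

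Define the minimax risk
$$\mathcal R_{\rm all}=\sup_v\ \inf_{\text{decoders}}\ \sup_{\alpha_1,M_1,\dots,M_{m-1}}\mathbb E\|\hat\alpha-\alpha_m\|_2^2 .$$
Define $\mathcal R_{\rm iso}$ in the same way using only isolated decoders.

**Baselines.** A CoT2-MTS rollout lets $\mu_1$ be the empirical distribution of $K$ independent draws from $\alpha_1$, and $\mu_{t+1}$ that of $K$ independent draws from $\mu_tM_t$. Averaging $\mu_m$ over $N$ independent rollouts gives an isolated decoder $\hat\alpha^{\rm MTS}$.

Our benchmark is the empirical answer distribution $\hat\alpha^{\rm disc}$ of $NK$ independent discrete traces, which takes $K$ times as many calls. It satisfies
$$\operatorname{Var}\hat\alpha^{\rm disc}(f)=\frac{\operatorname{Var}_{\alpha_m}(f)}{NK},\qquad \mathbb E\|\hat\alpha^{\rm disc}-\alpha_m\|_2^2=\frac{1-\|\alpha_m\|_2^2}{NK}.$$

## 3 CoT2-SR: A Sketch-and-Route Decoding Method

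Discrete traces do not accumulate excess error because each state is replaced by one of its own continuations. CoT2-SR imitates this from pooled responses. It recovers part of each state's next-token distribution, assigns the remaining mass to other plausible parents, and resamples only within the mass assigned to a single parent.

The parameters depend only on $N$ and $K$:
$$k=\Big\lfloor \frac{N^{1/4}}7\Big\rfloor,\quad q=512k^2,\quad D=\Big\lceil\frac{8\ln(2NK)}{\ln k}\Big\rceil,\quad n=\Big\lfloor\frac{NK}{12D}\Big\rfloor,\quad T=\lceil\log_2(8n)\rceil .$$

**Populations and probes.** A *population* is a list of tokens $i_r$, possibly repeated, with weights $w_r\in[1,2)$ summing to $n$. It has at most $n$ members, and its measure is $\nu=\sum_rw_r\mathbf 1_{i_r}$. Vectors indexed by members are padded with zeros to length $n$.

At step $t$, let $A$ be the unknown matrix with rows $A_r=w_rM_t(i_r,\cdot)$. A *probe* computes $\sum_rc_rA_r$ for a chosen $c\ge0$. Splitting the support of $c$ into groups of size at most $K$ and normalizing each group, we can perform a probe with $\lceil|\operatorname{supp}c|/K\rceil$ calls.

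**Certified lower bounds.** Fix the matrix $\Phi\in\{0,1\}^{Dq\times n}$ of Lemma 5 below. It is the adjacency matrix of an expander and has $D$ ones per column. For $x\in\mathbb R^n_{\ge0}$ define
$$\underline x_r=\min\{y_r:\ y\ge0,\ \Phi y=\Phi x\}.$$
This vector is computed from $\Phi x$ by linear programming, and always $0\le\underline x\le x$. For any set of members, $Dq$ probes give these lower bounds for all $v$ columns of $A$ restricted to that set. The same holds after rescaling rows by known positive numbers.

**Routers.** A router for a nonempty set $S$ of members is a random map $h:[v]\to S$. For each $r\in S$, independently draw $E_r\sim\mathrm{Exp}(1)$ and a uniform bucket $b_r\in[k]$. Divide row $A_r$ by $E_r$ and compute the certified lower bounds separately in each bucket. Then $h(j)$ is the member with the largest lower bound in column $j$, with ties broken by index. This takes $kDq$ probes.

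**Levels.** Give the members independent levels with $\mathbb P(\ell_r=\ell)=2^{-\ell}$ for $\ell\ge1$. Put $G_\ell=\{r:\ell_r=\ell\}$ and $S_\ell=\{r:\ell_r>\ell\}$. The levels are *admissible* if $\sum_r(\ell_r-1)\le4n$, no level exceeds $T$, and the highest occupied level has at most $k$ members.

**Algorithm 1 (one step of CoT2-SR).**

1. Draw the levels, repeating until they are admissible. This uses no calls.
2. For each $\ell$, compute the certified lower bounds for $A$ restricted to $G_\ell$. This gives known rows $0\le L_r\le A_r$. The remainder $R_r=A_r-L_r$ is unknown, but its mass $u_r=w_r-|L_r|$ is known.
3. For each $\ell\ge1$ with $S_\ell\ne\emptyset$, build a router $h_\ell$ for $S_\ell$.
4. Give each member an empty inbox $I_r=0\in\mathbb R^v$. For $\ell=1,\dots,T$ do the following.
   - **Round.** For each $r\in G_\ell$ put $C_r=L_r+I_r$ and $\kappa_r=|C_r|$. If $\kappa_r=0$ or $\kappa_r\ge1$, set $\pi_r=C_r$ and $\omega_r=1$. Otherwise draw a fresh $\chi_r\sim\mathrm{Bernoulli}(\kappa_r)$ and set
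   $$\pi_r=\frac{\chi_r}{\kappa_r}\,C_r,\qquad \omega_r=1+\frac{\kappa_r-\chi_r}{u_r}.$$
   - **Forward.** If $S_\ell\neq\emptyset$, probe $\sum_{r\in G_\ell}\omega_rA_r$ and subtract the known parts to get $z_\ell=\sum_{r\in G_\ell}\omega_rR_r$. For each token $j$, add $z_\ell(j)\mathbf 1_j$ to the inbox of $h_\ell(j)$.
5. For each $r$ with $\pi_r\ne0$, draw $\lfloor|\pi_r|\rfloor$ independent tokens from $\pi_r/|\pi_r|$, each with weight $|\pi_r|/\lfloor|\pi_r|\rfloor$. These form the new population.

**Inference.** Start with $n$ independent draws from $\alpha_1$, each of weight $1$. Run Algorithm 1 with fresh randomness at steps $1,\dots,m-1$. Output $\hat\alpha^{\rm SR}=\nu_m/n$, where $\nu_m$ is the measure of the last population.

## 4 Theoretical Analysis

Assumption 1 is in force throughout, and $m\ge2$.

### 4.1 The Limits of Isolated Rollouts

**Proposition 1 (Sharp error of CoT2-MTS).** *The estimator $\hat\alpha^{\rm MTS}$ is unbiased, and*
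$$\mathbb E\|\hat\alpha^{\rm MTS}-\alpha_m\|_2^2\le K\Big(1-\big(1-\tfrac1K\big)^m\Big)\,\mathbb E\|\hat\alpha^{\rm disc}-\alpha_m\|_2^2 .$$
*Equality holds when every $M_t$ is the identity.*

For $K\ge2$ the factor increases strictly with $m$, and it equals $2-1/K$ at $m=2$. For example, take two equally likely tokens, identity transitions, $K=2$ and $m=3$. The ratio is then $7/4$, which exceeds $3/2$.

**Remark.** The general-step argument of Gozeten et al. computes the variance of an average of $K$ tokens as if they were independent. After the first step they are only conditionally independent. Their two-step calculation is correct, and so is their rate $K^{-1}\epsilon^{-2}$ when $m$ is treated as a constant.

One might hope to remove the loss by stratified sampling or by unequal weights. The next result rules this out.

**Theorem 2 (Lower bounds).** *For all $N,K\ge1$ and $m\ge2$,*
$$\frac{\min\{m,K\}}{36\,NK}\le\mathcal R_{\rm iso}\le\frac{\min\{m,K\}}{NK},\qquad\quad \mathcal R_{\rm all}\ge\frac1{18\,NK}.$$

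Thus for $m\ge K$, any $N$ isolated continuous rollouts are, in the worst case, at most a constant factor better than $N$ discrete traces.

### 4.2 The Benefit of Communication

**Theorem 3 (Main result).** *There is an absolute constant $C$ such that the following holds whenever $N\ge C\ln^8(2Km)$. CoT2-SR is an $(N,K)$-decoder. For every vocabulary and all $\alpha_1,M_1,\dots,M_{m-1}$, its output is a probability vector with mean $\alpha_m$, and*
$$\operatorname{Var}\hat\alpha^{\rm SR}(f)\le C\Big(1+\frac{\ln K}{\ln N}\Big)\frac{\operatorname{Var}_{\alpha_m}(f)}{NK}\qquad\text{for all }f\in\mathbb R^v .$$
*In particular,*
$$\mathbb E\|\hat\alpha^{\rm SR}-\alpha_m\|_2^2\le C\Big(1+\frac{\ln K}{\ln N}\Big)\,\mathbb E\|\hat\alpha^{\rm disc}-\alpha_m\|_2^2 .$$

The proof shows that, apart from a negligible error, the expected inbox of a member is at most a constant multiple of its own row, entry by entry. All rounding and resampling takes place within a member's row and inbox. The variance added in a step is therefore comparable to the variance that discrete traces add in that step, and these contributions telescope over the horizon.

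**Corollary 4 (Optimal sample complexity).** *Fix $\zeta\in(0,1]$. If $N\ge\max\{K^\zeta,\,C\ln^8(2Km)\}$, then*
$$\frac1{18\,NK}\le\mathcal R_{\rm all}\le\frac{2C}{\zeta\,NK}.$$
*Mean squared error $\epsilon^2$ is achievable with*
$$N=O\Big(\frac1{\zeta K\epsilon^2}+K^\zeta+\ln^8(2Km)\Big)$$
*calls per step. In the worst case, every decoder needs $N\ge1/(18K\epsilon^2)$, and every isolated decoder needs $N\ge\min\{m,K\}/(36K\epsilon^2)$.*

This follows directly from Theorems 2 and 3, since $1+\ln K/\ln N\le2/\zeta$ when $N\ge K^\zeta$.

**Remark.** We count model calls and assume exact responses. CoT2-SR also solves polynomially many linear programs, and it issues the calls of each step in at most $T+1=O(\ln(NK))$ sequential batches. The constant $C$ is large and we have not optimized it. The lower bounds of Theorem 2 use very large vocabularies, whereas the example after Proposition 1 uses two tokens.

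## 5 Related Work

The closest work is Gozeten et al. (2025), from which we take the model, the MTS decoder and the comparison with $NK$ discrete traces. Continuous reasoning was also developed by Hao et al. (2024) and Zhu et al. (2025), and Tang et al. (2026) likewise merge $K$ independently sampled tokens. Rizvi-Martel et al. (2026), Backour (2026), and Dinh and Pham (2026) study when transformers fail to maintain superpositions. Those results bear on whether Assumption 1 holds. Ours describe what decoding can achieve when it does.

The calculation behind Proposition 1 is the classical loss of heterozygosity in the Wright–Fisher model, and Theorem 2 uses that model's moment duality (see Ewens, 2004). The same loss of ancestry occurs in particle filters (Koskela et al., 2018). The new step in Theorem 2 is a family of transitions that forces this loss on every isolated decoder.

Lower-variance resampling is studied by Gerber et al. (2017) and Webber (2019), and time-uniform particle bounds under stability conditions by Whiteley (2011). Repeated random sparsification is analyzed by Lim and Weare (2017) and by Weare and Webber (2023), whose main bound assumes a strict contraction. These methods can access individual transitions. Here that access would multiply the number of calls by $K$.

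Several tools in CoT2-SR are known. Lemma 5 is a version of expander-based sparse recovery (Berinde et al., 2008) for nonnegative vectors (see Khajehnejad et al., 2009). The router adapts precision sampling with exponential scaling (Andoni et al., 2010; Jayaram and Woodruff, 2018). Applying one sketch to all columns follows graph sketching (Ahn et al., 2012). Choosing a parent in proportion to its contribution is backward sampling (Godsill et al., 2004), and the rounding step is a pivotal move (Deville and Tillé, 1998). Our contribution is the level-by-level scheme that combines these tools while preserving mass, unbiasedness and bounded weights exactly, together with its variance analysis.

## 6 Conclusion

Under Assumption 1, mixtures of $K$ tokens can reduce the number of model calls by a factor of order $K$ over long horizons. In the worst case this requires communication between rollouts. We do not know whether the factor $\ln K/\ln N$ is necessary when $N=K^{o(1)}$, what the minimax risk is below our polylogarithmic threshold, or whether any decoder attains the constant $2-1/K$. Extending the guarantee to approximately linear models is also open.

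# Appendix

## A Theoretical Details

Section A.1 proves Proposition 1, and Section A.2 proves Theorem 2. Section A.3 analyzes the sketches and routers, and Section A.4 uses them to prove Theorem 3.

For $f\in\mathbb R^v$, define $f_m=f$, $f_t=M_tf_{t+1}$ and $\sigma_t^2=\operatorname{Var}_{\alpha_t}(f_t)$. Then $\alpha_t(f_t)=\alpha_m(f)$ for all $t$, and the law of total variance gives
$$\sigma_{t+1}^2-\sigma_t^2=\sum_i\alpha_t(i)\operatorname{Var}_{M_t(i,\cdot)}(f_{t+1})\ge0. \tag{1}$$

### A.1 Proof of Proposition 1

Consider one rollout. Let $p_1=\alpha_1$ and $p_t=\mu_{t-1}M_{t-1}$. By induction, $\mathbb E\mu_t=\mathbb Ep_t=\alpha_t$.

Let $W_t=\operatorname{Var}\mu_t(f_t)$ and $W_0=0$. Since $p_t(f_t)=\mu_{t-1}(f_{t-1})$ for $t\geq2$, the variance of $p_t(f_t)$ is $W_{t-1}$. Hence $\mathbb E\operatorname{Var}_{p_t}(f_t)=\sigma_t^2-W_{t-1}$. Conditioning on $p_t$ gives
$$W_t=W_{t-1}+\frac{\sigma_t^2-W_{t-1}}K .$$
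Solving this recursion and using (1),
$$W_m=\frac1K\sum_{t=1}^m\big(1-\tfrac1K\big)^{m-t}\sigma_t^2\le\Big(1-\big(1-\tfrac1K\big)^m\Big)\sigma_m^2 .$$
For identity transitions all $\sigma_t$ agree, so equality holds. Divide by $N$ and sum over the $v$ coordinate indicators $f$. ∎

### A.2 Proof of Theorem 2

The upper bound follows from Proposition 1, because $K(1-(1-1/K)^m)\le\min\{m,K\}$.

For the lower bounds we build a random instance with many hidden *lanes*, each ending in its own answer bit. We then bound how many lanes a decoder can reach. Notation introduced here is local to this subsection.

**The instance.** Fix $p,\gamma\in(0,1/2)$ and an integer $H\ge NK$. The vocabulary has $V$ ordinary tokens and two special tokens $\bot,\star$. For each $t\in[m-1]$ and each ordinary token $j$, draw independently:

- a lane $\lambda_{t,j}$, equal to each $a\in[H]$ with probability $p/H$ and to $0$ with probability $1-p$;
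- a variable $Z_{t,j}$ with $\mathbb P(Z_{t,j}>z)=1/z$ for $z\ge1$;
- a variable $U_{t,j}\sim\mathrm{Exp}(1)$.

Independently of these, draw $\theta$ uniformly from $[0,1]$, and then i.i.d. bits $\beta_1,\dots,\beta_H\sim\mathrm{Bernoulli}(\theta)$.

Put $c=(1-\gamma)H/(pV\ln V)$. For $a\in[H]$ and ordinary $j$, define
$$Q_{t,a}(j)=c\,\big(Z_{t,j}\mathbf 1\{\lambda_{t,j}=a\}+U_{t,j}\big).$$
Set $Q_{t,a}(\star)=0$, and choose $Q_{t,a}(\bot)$ so that the entries sum to $1$. Let $\alpha_1=H^{-1}\sum_aQ_{1,a}$.

Suppose $\lambda_{t,j}=a\ge1$. For $t\le m-2$, row $j$ of $M_t$ is $Q_{t+1,a}$. For $t=m-1$, it is $\mathbf 1_\star$ if $\beta_a=1$ and $\mathbf 1_\bot$ otherwise. All other rows are $\mathbf 1_\bot$.

Call the instance *valid* if every $Q_{t,a}(\bot)$ is nonnegative. Extend each decoder to invalid inputs by fixed default calls and a default output. This preserves its budget and, if it is isolated, its isolation.

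**Reduction to estimating $\theta$.** As $V\to\infty$,
$$\frac1{V\ln V}\sum_jZ_{t,j}\mathbf 1\{\lambda_{t,j}=a\}\to\frac pH\quad\text{in probability}.$$
Indeed, some $Z_{t,j}$ exceeds $V\ln V$ with probability at most $1/\ln V$. After such terms are deleted, the sum has mean $(pV/H)\ln(V\ln V)$ and variance at most $V^2\ln V$. Also $c\sum_jU_{t,j}\to0$ in probability.

So the mass that $Q_{t,a}$ gives to lane $a$ tends to $1-\gamma$, and the mass it gives to other ordinary tokens tends to $0$. The instance is therefore valid with probability tending to $1$, and
$$\alpha_m(\star)-(1-\gamma)^{m-1}\frac1H\sum_a\beta_a\to0\quad\text{in probability}.$$

Let $\hat\theta$ be $\hat\alpha(\star)$ clipped to $[0,1]$. If the decoder has mean squared error at most $\mathcal R$ on all valid instances, the triangle inequality in $L^2$ gives
$$\big(\mathbb E(\hat\theta-\theta)^2\big)^{1/2}\le\sqrt{\mathcal R}+m\gamma+H^{-1/2}+o(1)\qquad(V\to\infty). \tag{2}$$

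With a uniform prior and $g$ Bernoulli observations, the posterior is a Beta distribution with expected variance $1/(6(g+2))$. No estimator based on those observations has smaller mean squared error.

**Arbitrary decoders.** Only calls at step $m-1$ depend on the bits, and they involve at most $NK$ lanes. Given $\theta$ and everything seen so far, the bit of a newly involved lane is a fresh $\mathrm{Bernoulli}(\theta)$ variable. The decoder can thus be simulated from $NK$ such observations and randomness independent of $\theta$. Hence $\mathbb E(\hat\theta-\theta)^2\ge1/(6(NK+2))\ge1/(18NK)$. In (2), let $V\to\infty$, and then $\gamma\to0$ and $H\to\infty$. This proves the bound on $\mathcal R_{\rm all}$.

**What an isolated rollout sees.** Fix one rollout. Let $s_t$ be the weight that its call at step $t$ puts on tokens with nonzero lane. Let $x_t(a)$ be the fraction of that weight in lane $a$, with $x_t=0$ if $s_t=0$. Set $x_0(a)=1/H$ for $a\in[H]$, $s_0=1$, and $x_t(0)=0$ for all $t$. Define
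$$Y_{t,j}=x_{t-1}(\lambda_{t,j})Z_{t,j}+U_{t,j}.$$
The last vector the rollout receives before its call at step $t$ has ordinary coordinates $c\,s_{t-1}Y_{t,j}$, and these determine its special coordinates.

Let $\mathcal F_t$ be generated by the seed and all variables $\lambda,Z,U$ of steps at most $t$. By isolation, the call at step $t$ is determined by $\mathcal F_{t-1}$ and $Y_t$. Given these, the triples $(\lambda_{t,j},Z_{t,j},U_{t,j})$ are still independent across $j$.

Classify a token with $\lambda_{t,j}\ne0$ as *inherited* if $x_{t-1}(\lambda_{t,j})Z_{t,j}\ge1$, and as *stray* otherwise. All other tokens are *empty*. Note that $\mathbb P(xZ>z)=x/z$ for $0\le x\le1\le z$. Let $\varphi$ be the density of $Z+U$. Given $\mathcal F_{t-1}$, the joint density of the class and $Y_{t,j}$ at $y>0$ is

- $(p/H)\,x_{t-1}(a)\,\varphi(y)$ for "inherited, in lane $a$";
- at most $p\,e^{1-y}$ for "stray";
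- $(1-p)e^{-y}$ for "empty".

Two facts follow, conditionally on $\mathcal F_{t-1}$ and $Y_t$. First, each token is stray with probability at most $ep/(1-p)\le6p$. Second, given also the classes, the inherited tokens have independent lanes with distribution $x_{t-1}$.

**Loss of lanes.** Let $\tilde x_t=x_t$ if the rollout has submitted no stray token up to step $t$, and $\tilde x_t=0$ otherwise. If $\tilde x_{t-1}=0$, then $\tilde x_t=0$.

Condition on $\mathcal F_{t-1}$, $Y_t$ and the classes. Then $\tilde x_t(a)$ is either $0$ or distributed as $\sum_{i=1}^Kc_i\xi_i$, where $(c_i)$ is a fixed probability vector and the $\xi_i$ are i.i.d. $\mathrm{Bernoulli}(\tilde x_{t-1}(a))$.

For an integer $d\ge1$, the function $\psi_d(x)=1-(1-x)^d$ is concave and nonnegative on $[0,1]$ and vanishes at $0$. Averaging over permutations of $(c_i)$ and applying Jensen's inequality gives
$$\mathbb E[\psi_d(\tilde x_t(a))\mid\mathcal F_{t-1}]\le\mathbb E_\xi\,\psi_d\Big(\frac1K\sum_i\xi_i\Big)=\mathbb E_{d'}\,\psi_{d'}(\tilde x_{t-1}(a)), \tag{3}$$
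where $d'$ is the number of distinct values among $d$ uniform draws from $[K]$. The equality holds because both sides are the probability that some drawn index $i$ has $\xi_i=1$.

Let $d_0=K$, and let $d_1,d_2,\dots$ be the Markov chain with transitions $d\mapsto d'$. We also have $\mathbb P(\tilde x_{m-1}(a)>0\mid\mathcal F_{m-2})\le\psi_K(\tilde x_{m-2}(a))$. Applying (3) $m-2$ times yields
$$\sum_{a=1}^H\mathbb P(\tilde x_{m-1}(a)>0)\le H\,\mathbb E\,\psi_{d_{m-2}}(1/H)\le\mathbb E\,d_{m-2}.$$

For $1\le d\le K$, the Bonferroni inequalities give
$$\mathbb E[d'\mid d]=K\big(1-(1-\tfrac1K)^d\big)\le d-\frac{\binom d2}{K}+\frac{\binom d3}{K^2}\le d-\frac{(d-1)^2}{3K}.$$
By Jensen's inequality, $g_t=\mathbb E d_t-1$ satisfies $g_{t+1}\le g_t-g_t^2/(3K)$. Thus $1/g_{t+1}\ge1/g_t+1/(3K)$ whenever $g_{t+1}>0$. Since $g_0\le K$, we get $g_t\le3K/(t+3)$.

**Conclusion.** Let $\Gamma$ be the number of nonzero lanes involved in the last calls of all $N$ rollouts. Always $\Gamma\le NK$, and some rollout submits a stray token with probability at most $6pmNK$. Hence
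$$\mathbb E\,\Gamma\le N\Big(1+\frac{3K}{m+1}\Big)+6pm(NK)^2 .$$
These lanes are determined by $\mathcal F_{m-1}$, which is independent of $(\theta,\beta)$. The output depends only on $\mathcal F_{m-1}$ and the bits of these lanes. Therefore
$$\mathbb E(\hat\theta-\theta)^2\ge\mathbb E\frac1{6(\Gamma+2)}\ge\frac1{6(\mathbb E\,\Gamma+2)}.$$
In (2), let $V\to\infty$, and then $p,\gamma\to0$ and $H\to\infty$. Since $N+2+3NK/(m+1)\le6NK/\min\{m,K\}$, the lower bound on $\mathcal R_{\rm iso}$ follows. ∎

### A.3 Sketches and Routers

Let $\Lambda=\ln(2NKm)$. If $C$ is large enough, then $N\ge C\ln^8(2Km)$ implies $\Lambda\ge1$ and
$$k\ge400\Lambda^2. \tag{4}$$
This is because $k\ge N^{1/4}/14$, while $\Lambda^2\le2\ln^2N+2\ln^2(2Km)$. We assume (4) from now on. It gives $D\le9\Lambda$ and $T\le2\Lambda$, and hence
$$TD\le k,\qquad n\ge\frac{NK}{24D},\qquad \sqrt k\ge6(1+\ln n). \tag{5}$$

**Lemma 5 (Certified recovery).** *There is a matrix $\Phi\in\{0,1\}^{Dq\times n}$ with $D$ ones per column such that, for all $x\ge0$ and all $H\subseteq[n]$ with $|H|\le k$,*
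$$\max_r(x_r-\underline x_r)\le3\,x(H^c),\qquad \|x-\underline x\|_1\le(3|H|+1)\,x(H^c).$$

*Proof.* We follow the argument of Berinde et al. (2008) with our parameters.

*Expansion.* For each $r\in[n]$ and $i\in[D]$, join $r$ to an independent uniform element of $\{i\}\times[q]$. Fix a set of $a\le2k$ coordinates and expose its $Da$ edges in order. Each edge repeats an earlier endpoint with conditional probability at most $2k/q$. The probability of at least $Da/8$ repeats is therefore at most
$$2^{Da}(2k/q)^{Da/8}=k^{-Da/8}\le(2n)^{-a}.$$
The union bound over all such sets is at most $\sum_{a=1}^{2k}2^{-a}<1$. So there is a graph in which every set of $a\le2k$ coordinates has at least $7Da/8$ neighbors. Let $\Phi$ be its adjacency matrix.

*Null space.* Suppose $\Phi z=0$. Sort the coordinates by decreasing $|z_r|$ and cut them into consecutive blocks $B_0,B_1,\dots$ of size $k$, the last possibly smaller.

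Every initial segment of $B_0$ of length $a$ has at most $Da/8$ repeated edges. By summation by parts, the repeated edges of $B_0$, each weighted by its $|z_r|$, have total weight at most $(D/8)\|z_{B_0}\|_1$. Hence $\|\Phi z_{B_0}\|_1\ge(3D/4)\|z_{B_0}\|_1$.

For $i\ge1$, expansion of $B_0\cup B_i$ shows that at most $Dk/4$ edges lead from $B_i$ to neighbors of $B_0$. Each has weight at most $\|z_{B_{i-1}}\|_1/k$. So all later blocks together contribute at most $(D/4)\|z\|_1$ on those neighbors. They must cancel $\Phi z_{B_0}$, which forces $\|z_{B_0}\|_1\le\|z\|_1/3$.

*Recovery.* Let $y\ge0$ satisfy $\Phi y=\Phi x$, and put $z=y-x$. The columns of $\Phi$ have equal sums, so $\sum_rz_r=0$, and the negative part of $z$ has mass $b=\|z\|_1/2$. Since $z\ge-x$,
$$b\le\|z_H\|_1+x(H^c)\le\tfrac23b+x(H^c).$$
Thus $x_r-y_r\le b\le3x(H^c)$, which proves the first claim. For the second, use the first on $H$ and $\underline x\ge0$ off $H$. ∎

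**Lemma 6 (Routers).** *Let $h$ be a router for $S$, and let $x$ be column $j$ of $A$, with $x(S)>0$. For every $s\in S$,*
$$\mathbb P(h(j)=s)\le\frac{2x_s}{x(S)}+\delta,\qquad\text{where }\delta=(k+2)\,2^{-\sqrt k/6}.$$

*Proof.* By homogeneity assume $x(S)=1$. Put $y_r=x_r/E_r$ for $r\in S$ and $y^*=\max_ry_r$. Note that $\mathbb P(y_r>u)\le x_r/u$.

We use the Chernoff bound in this form: a sum of independent $[0,1]$-valued variables with mean $\mu$ reaches $R\ge6\mu$ with probability at most $2^{-R}$. Consider three events.

1. $y^*\ge6/\sqrt k$. Since $1/y^*\sim\mathrm{Exp}(1)$, this fails with probability $e^{-\sqrt k/6}$.
2. The set $H=\{r:y_r>6/k\}$ has at most $k$ elements. Its expected size is at most $k/6$, so this fails with probability at most $2^{-k}$.
3. In every bucket, the sum of the $y_r$ with $r\notin H$ is at most $1/\sqrt k$. For one bucket, (5) bounds the mean of this sum by
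$$\frac1k\int_0^1\min\{n,1/u\}\,du=\frac{1+\ln n}k\le\frac1{6\sqrt k}.$$
The summands are independent and lie in $[0,6/k]$. So the event fails with probability at most $k\,2^{-\sqrt k/6}$.

With probability at least $1-\delta$, all three events hold. Lemma 5 then shows that each certified lower bound is within $3/\sqrt k\le y^*/2$ of its true value. Consequently $y_{h(j)}\ge y^*/2$.

It remains to bound $\mathbb P(y_s\ge y^*/2)$. This is $0$ if $x_s=0$. Otherwise it is the probability that $E_s/x_s\le2\min_{r\ne s}E_r/x_r$. The two sides are independent exponentials with rates $x_s$ and $(1-x_s)/2$, so the probability equals $2x_s/(1+x_s)\le2x_s$. ∎

The next lemma is the key estimate. Define
$$\rho_\ell(j)=\sum_{r\in G_\ell}R_r(j),\qquad F_s(j)=\sum_{1\le\ell<\ell_s}\rho_\ell(j)\,\mathbf 1\{h_\ell(j)=s\}.$$
Thus $F_s$ is the inbox that $s$ would receive if every $\omega_r$ were $1$.

**Lemma 7 (Expected inboxes).** *Let $\eta=1/(4nm)$. For every member $s$ and token $j$,*
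$$\mathbb E\,F_s(j)\le16A_s(j)+\eta\sum_rA_r(j).$$

*Proof.* Let $x$ be column $j$ of $A$. We first use independent levels, without conditioning on admissibility.

Fix $\ell\ge1$. Condition on $S_{\ell-1}$ and on the event $s\in S_\ell$, which has probability $2^{-\ell}$. The other members of $S_{\ell-1}$ go to $G_\ell$ or $S_\ell$ by independent fair coins. List them in nonincreasing order of $x_r$, and let $J$ be the length of the initial run that goes to $G_\ell$. Then $\mathbb P(J\ge i)\le2^{-i}$, so $\mathbb EJ\le1$.

Let $\tau$ be the $x$-mass of $G_\ell$ outside this run. If $J\le k$, then Lemma 5, with $H$ equal to the run, gives
$$\rho_\ell(j)\le(3J+1)\,\tau. \tag{6}$$
If $x(S_\ell)=0$, then $\tau=0$. With the convention $0/0=0$, we claim that
$$\mathbb E\Big[\frac{\tau}{x(S_\ell)}\,\Big|\,J\Big]\le1. \tag{7}$$

This is clear if the run exhausts the list. Otherwise the next member is in $S_\ell$; call its value $y_0$. Let $y_1,y_2,\ldots\le y_0$ be the later positive values, and let $\xi_i$ indicate membership in $S_\ell$. Given $J$, the $\xi_i$ are independent fair bits. Put $\Sigma_i=\sum_{i'\ge1,\,i'\ne i}y_{i'}\xi_{i'}$. Since $x(S_\ell)\ge y_0+\Sigma_i\ge y_i+\Sigma_i$, conditionally on $J$ we have
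$$\mathbb E\frac{y_i(1-\xi_i)}{x(S_\ell)}\le\frac12\,\mathbb E\frac{y_i}{y_i+\Sigma_i}=\mathbb E\frac{y_i\xi_i}{\sum_{i'\ge1}y_{i'}\xi_{i'}}.$$
Summing over $i\ge1$ proves (7).

The levels determine $\rho_\ell(j)$, and $\rho_\ell(j)\le|x|$. By (6) and Lemma 6,
$$\mathbb E\big[\rho_\ell(j)\mathbf 1\{h_\ell(j)=s\}\mid\text{levels}\big]\le2x_s(3J+1)\frac{\tau}{x(S_\ell)}+|x|\big(\delta+\mathbf 1\{J>k\}\big).$$
By (7), the average of the right side over the fair coins is at most $8x_s+(\delta+2^{-k})|x|$. Multiplying by $2^{-\ell}$ and summing over $\ell$ gives the same bound for $\mathbb EF_s(j)$.

We now account for admissibility. The first condition fails with probability at most $1/4$, by Markov's inequality. Some level exceeds $T$ with probability at most $n2^{-T}\le1/8$. The probability that some $\ell\le T$ has $|S_{\ell-1}|>k$ and $S_\ell=\emptyset$ is at most $T2^{-k}\le1/8$. So the levels are admissible with probability at least $1/2$, and conditioning on this at most doubles the expectation of $F_s(j)\ge0$.

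Finally, (4) gives
$$2(\delta+2^{-k})\le2(k+3)\,2^{-\sqrt k/6}\le N(2NKm)^{-2}\le\eta .\qquad∎$$

### A.4 Proof of Theorem 3

**Lemma 8 (One step).** *Apply Algorithm 1 to a fixed population with measure $\nu$, and write $M=M_t$. The algorithm uses at most $N$ calls and returns a population. Its measure $\nu'$ satisfies $\mathbb E\nu'=\nu M$. Moreover, for all $f\in\mathbb R^v$ and $c\in\mathbb R$,*
$$\operatorname{Var}\nu'(f)\le51\sum_i\nu(i)\operatorname{Var}_{M(i,\cdot)}(f)+\frac3m\,(\nu M)\big((f-c)^2\big).$$

*Proof.* **The algorithm is well defined.** We show by induction on the level that inboxes are nonnegative. If $I_r\ge0$ and $0<\kappa_r<1$, then
$$u_r=w_r-|L_r|\ge1-\kappa_r>0. \tag{8}$$
Hence $\omega_r\ge0$. So the forwarding probe is allowed, and it forwards a nonnegative vector.

The highest occupied level has at most $k$ members. Lemma 5 gives $R_r=0$ on that level, so no mass is left unforwarded:
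$$\sum_rI_r=\sum_r\omega_rR_r. \tag{9}$$

**Number of calls.** By (5), the number of probes is at most
$$T(Dq+kDq+1)\le1024k^4\le N/2 .$$
Their total support size is at most $Dn$ in step 2, at most $D\sum_{\ell\ge1}|S_\ell|\le4Dn$ in step 3, and at most $n$ in step 4. A probe with support size $s$ takes at most $1+s/K$ calls. The total is therefore at most $N/2+6Dn/K\le N$.

**Mass and mean.** Let $\Delta_r=(\pi_r+\omega_rR_r)-(C_r+R_r)$. It is zero unless $0<\kappa_r<1$, in which case
$$\Delta_r=(\chi_r-\kappa_r)\Big(\frac{C_r}{\kappa_r}-\frac{R_r}{u_r}\Big).$$
In both cases its entries sum to zero. Since $C_r+R_r=A_r+I_r$, equation (9) gives
$$\sum_r\pi_r=\nu M+\sum_r\Delta_r. \tag{10}$$
Thus $\sum_r|\pi_r|=n$. Every nonzero $\pi_r$ has mass at least $1$, so step 5 produces weights in $[1,2)$. The output is therefore a population.

Let $\mathcal G$ contain the randomness of steps 1–3. Given $\mathcal G$, the $\Delta_r$, taken in processing order, are martingale differences. Step 5 has conditional mean $\sum_r\pi_r$. By (10), $\mathbb E[\nu'\mid\mathcal G]=\nu M$.

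Each $\omega_r$ has conditional mean $1$, and each $\pi_r$ has conditional mean $C_r$, given everything before $r$ is rounded. Consequently
$$\mathbb E[I_r\mid\mathcal G]=F_r,\qquad \mathbb E[\pi_r\mid\mathcal G]\le A_r+F_r. \tag{11}$$

**Variance.** Put $\bar f_r=A_r(f)/w_r$ and $g_r=(f-\bar f_r)^2$. Suppose $0<\kappa_r<1$, and write $a=C_r(f)/\kappa_r-\bar f_r$ and $b=R_r(f)/u_r-\bar f_r$. The conditional variance of $\Delta_r(f)$ is
$$\kappa_r(1-\kappa_r)(a-b)^2\le\kappa_ra^2+(1-\kappa_r)b^2\le C_r(g_r)+\frac{1-\kappa_r}{u_r}R_r(g_r)\le(A_r+I_r)(g_r).$$
The second inequality is Jensen's, and the third uses (8).

In step 5, the draws from $\pi_r$ have weights below $2$, so they contribute conditional variance at most $2\pi_r(g_r)$. Orthogonality of martingale differences and (11) now give
$$\operatorname{Var}\nu'(f)\le3\sum_r(A_r+\mathbb EF_r)(g_r).$$
By Lemma 7,
$$\operatorname{Var}\nu'(f)\le51\sum_rA_r(g_r)+3\eta\sum_r(\nu M)(g_r). \tag{12}$$

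The first sum in (12) equals $\sum_i\nu(i)\operatorname{Var}_{M(i,\cdot)}(f)$. For the second, put $W=(\nu M)((f-c)^2)$. Since $w_r\ge1$, Jensen's inequality gives $\sum_r(\bar f_r-c)^2\le W$. Also $g_r\le2(f-c)^2+2(\bar f_r-c)^2$, there are at most $n$ members, and $|\nu M|=n$. Hence $\sum_r(\nu M)(g_r)\le4nW$. The last term of (12) is thus at most $12\eta nW=3W/m$. ∎

**Proof of Theorem 3.** Let $\nu_t$ be the measure of the population at step $t$. By Lemma 8, the decoder respects its budget, $|\nu_t|=n$, and $\mathbb E\nu_t=n\alpha_t$. So its output is an unbiased probability vector.

The sequence $\nu_t(f_t)$ is a martingale with $\operatorname{Var}\nu_1(f_1)=n\sigma_1^2$. Apply Lemma 8 to $f_{t+1}$ with $c=\alpha_m(f)$, take expectations, and use (1):
$$\mathbb E\big(\nu_{t+1}(f_{t+1})-\nu_t(f_t)\big)^2\le51n\,(\sigma_{t+1}^2-\sigma_t^2)+\frac{3n}m\,\sigma_{t+1}^2 .$$
The first terms telescope, and $\sigma_{t+1}^2\le\sigma_m^2$. Therefore $\operatorname{Var}\nu_m(f)\le54n\sigma_m^2$. By (5),
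$$\operatorname{Var}\hat\alpha^{\rm SR}(f)\le\frac{54\,\sigma_m^2}n\le1296\,D\,\frac{\operatorname{Var}_{\alpha_m}(f)}{NK}.$$

For $C$ large enough we have $\ln k\ge\frac15\ln N$, so $D=O(1+\ln K/\ln N)$. This proves the variance bound. Summing it over the $v$ coordinate indicators $f$ gives the $\ell^2$ bound. ∎
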